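# Sharpness at All Steps of the Uniform Error Bound for Krylov Approximations to Matrix Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Hermitian $A$ and a unit vector $b$, the error of the best approximation to $f(A)b$ from the $k$th Krylov subspace is at most the best uniform polynomial approximation error of $f$ on an interval containing the spectrum. For linear systems, Li showed that a single example stays within a constant factor of the Chebyshev bound at every step. We ask *how closely a single example can follow the bound for other functions* during the first $N$ steps.

A factor $7N^{1/4}$ is achievable for every real continuous $f$, and the exponent $1/4$ is optimal, even for entire functions. If the Chebyshev coefficients of $f$ are positive and decreasing, we determine the best factor up to absolute constants. On $[1,\kappa]$, with $N\ge\sqrt\kappa$, it has order $1$ for $x^{-1/2}$, $\sqrt{\log\log\kappa}$ for $\log x$, and $\sqrt{\log\kappa}$ for $x^{1/2}$. For $e^{-tx}$ on $[0,1]$, with $N\ge t\to\infty$, it is asymptotic to $\sqrt{(\log t)/(2\pi)}$.

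## 1 Introduction

Let $A$ be Hermitian with eigenvalues in $[\alpha,\beta]$, let $\|b\|_2=1$, and let $f$ be real and continuous on $[\alpha,\beta]$ and not a polynomial. Krylov methods approximate $f(A)b$ from $\mathcal K_k=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$. In exact arithmetic, the smallest possible error and the error of the Lanczos method are

$$\varepsilon_k=\min_{y\in\mathcal K_k}\|f(A)b-y\|_2,\qquad \ell_k=\|f(A)b-Q_kf(T_k)Q_k^*b\|_2,$$

where the columns of $Q_k$ are an orthonormal basis of $\mathcal K_k$ and $T_k=Q_k^*AQ_k$. The standard bounds [2, 3, 11] are

$$\varepsilon_k\le E_k,\qquad \varepsilon_k\le\ell_k\le2E_k,\qquad E_k\stackrel{\rm def}{=}\min_{\deg p<k}\ \max_{[\alpha,\beta]}|f-p|.\tag{1.1}$$

For each fixed $k$ there is a pair $(A,b)$ with $\varepsilon_k=E_k$. For the conjugate gradient method (CG), results of this kind go back to Meinardus [10] and Greenbaum [6]; compare [2, Appendix C]. Such pairs depend on $k$, so they do not show that the bound describes an actual convergence history.

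Li [7] raised this issue. He constructed a linear system whose CG errors are comparable to the Chebyshev bound at all steps, and did the same for extreme eigenpairs (see also [9]). In [8] he obtained the factor $\sqrt2$ for CG, for every condition number. Recent work on matrix functions [2, 4, 12] compares $\ell_k$ with $\varepsilon_k$ step by step. We know of no earlier result that decides whether Li's conclusion extends to (1.1). Define

$$S_N(f)=\inf_{A,b}\ \max_{1\le k\le N}\frac{E_k}{\varepsilon_k},\qquad L_N(f)=\inf_{A,b}\ \max_{1\le k\le N}\frac{E_k}{\ell_k}.\tag{1.2}$$

The infima run over all pairs as above, in all dimensions, and a ratio with zero denominator is $+\infty$. By (1.1), $S_N\ge1$ and $\frac12\le L_N\le S_N$. Our question is

$$\textit{how large are } S_N(f) \textit{ and } L_N(f)\,?\tag{1.3}$$

An upper bound on $S_N$ requires one slowly converging example. A lower bound says that *every* example beats (1.1) by a corresponding factor at some step. We give three answers.

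1. Always $S_N(f)\le7N^{1/4}$, and there is an entire $f$ with $L_N(f)\ge N^{1/4}/35$ for all $N$.
2. If $f$ has positive decreasing Chebyshev coefficients, then $E_k$ is comparable to an explicit convex sequence $B_k$. Record how many steps each successive halving of $B_k$ takes. Up to absolute constants, $S_N(f)^2$ is the number of different binary orders of magnitude among the halvings that begin by step $N$.
3. For the standard functions below, $S_N$ has the stated size, with constants depending only on $\gamma$. For $x^{1/2}$ and $e^{-tx}$, $L_N$ has the same order as $S_N$.

| $f$ | setting | $S_N(f)$ |
|---|---|---|
| $x^\gamma$, $-1<\gamma<0$ | $[1,\kappa]$, $\kappa\ge16$, $N\ge\sqrt\kappa$ | $\asymp1$ |
| $\log x$ | the same | $\asymp\sqrt{\log\log\kappa}$ |
| $x^\gamma$, $0<\gamma<1$ | the same | $\asymp\sqrt{\log\kappa}$ |
| $e^{-tx}$ | $[0,1]$, $N\ge t\to\infty$ | $\sim\sqrt{(\log t)/(2\pi)}$ |

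Thus Li's conclusion extends to the inverse square root, but no constant independent of the parameters works for the logarithm, the square root, or the exponential.

Section 2 restates (1.3) in terms of measures. Section 3 treats continuous functions, and Section 4 treats monotone Chebyshev coefficients. Sections 5 and 6 establish the table, and Section 7 concludes.

**Notation.** We substitute $x=\alpha+(\beta-\alpha)\sin^2(\theta/2)$ and regard functions on $[\alpha,\beta]$ as even $2\pi$-periodic functions of $\theta$. The polynomials of degree less than $k$ become $\Pi_k=\operatorname{span}\{1,\dots,\cos(k-1)\theta\}$. Measures live on $[0,\pi]$, $\sigma=d\theta/\pi$, and $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. The Chebyshev coefficients of $f$ are $a_l=2\int f\cos l\theta\,d\sigma$ for $l\ge1$. We put $z=e^{\mathrm i\theta}$. Convolution $*$ and $\|\cdot\|_1$ refer to the mean over a period. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ are absolute unless stated otherwise.

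## 2 An extremal problem for measures

For a finite positive measure $\mu$ let

$$\varepsilon_k(\mu)=\min_{p\in\Pi_k}\|f-p\|_\mu .$$

This is nonincreasing in $k$, and for $c_j\ge0$

$$\varepsilon_k\Big(\sum_jc_j\mu_j\Big)^2\ge\sum_jc_j\,\varepsilon_k(\mu_j)^2.\tag{2.1}$$

If $A$ has orthonormal eigenvectors $u_j$, the *spectral measure* of $(A,b)$ puts mass $|u_j^*b|^2$ at the $j$th eigenvalue. For this measure, $\varepsilon_k=\varepsilon_k(\mu)$. The next two lemmas use standard arguments.

**Lemma 2.1** *(a) For each $k$ there is a probability measure $\nu_k$ with $\varepsilon_k(\nu_k)=E_k$.*

*(b) For each probability measure $\mu$ there is a pair $(A,b)$ of order at most $3N$ with $\varepsilon_k=\varepsilon_k(\mu)$ for $1\le k\le N$.*

*Proof:* (a) By the Hahn–Banach theorem, some signed measure $\nu$ of total variation $1$ annihilates $\Pi_k$ and has $\int f\,d\nu=E_k$. Take $\nu_k=|\nu|$ and use the Cauchy–Schwarz inequality.

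(b) These errors depend only on the integrals of the $3N-1$ functions $x^j$ $(1\le j\le2N-2)$, $x^jf$ $(0\le j<N)$, and $f^2$. By Carathéodory's theorem, a probability measure with at most $3N$ atoms has the same integrals. It is the spectral measure of a pair with diagonal $A$. ■

Hence the infimum defining $S_N$ may be taken over all probability measures.

**Lemma 2.2** *Let $p\in\Pi_k$, $0\le q\in\Pi_{2k}$, and $\delta\ge0$ satisfy $|f-p|\le\sqrt q+\delta$. If $(A,b)$ has spectral measure $\mu$, then $\ell_k\le2(\int q\,d\mu)^{1/2}+2\delta$.*

*Proof:* The Lanczos approximation is exact on $\Pi_k$, and the spectral measure $\mu_k$ of $(T_k,Q_k^*b)$ agrees with $\mu$ on $\Pi_{2k}$ [3]. Thus $\ell_k\le\|f-p\|_\mu+\|f-p\|_{\mu_k}$, and each term is at most $(\int q\,d\mu)^{1/2}+\delta$. ■

Our lower bounds on $S_N$ and $L_N$ share one idea. If the errors at different steps can be concentrated in different places, then no probability measure makes all of them large. Here is a form of this idea for the Lanczos method.

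**Lemma 2.3** *Let $\mathcal S$ be a finite set of nonnegative integers. Suppose that for each $s\in\mathcal S$ there are a step $k=k(s)\in[2^s,N]$ and $p\in\Pi_k$ with*

$$|f-p|\le DE_k\min\{2^s\theta,\,(2^s\theta)^{-1}\}\quad\text{on }(0,\pi].$$

*Then $L_N(f)\gtrsim\sqrt{\#\mathcal S}/D$.*

*Proof:* Put $m=2^s$ and $G=(z+\dots+z^m)/m$. Clearly $|1-G|\le\min\{2,m\theta\}$. If $m\theta\le\pi/2$, then $\operatorname{Im}G\ge m\theta/\pi$. Otherwise, with $n=2m+1$, we have $n\sin(\theta/2)\ge n\sin(\pi/(2n))\ge3/2$, so

$$\operatorname{Re}(1-G)=\frac n{2m}\Big(1-\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\Big)\ge\frac13.$$

Therefore $|1-G|\asymp\min\{1,m\theta\}$. Since $1-z$ divides $1-G$,

$$q_s=\Big|\frac{(1-G)^2}{m(1-z)}\Big|^2\in\Pi_{2m},\qquad q_s\asymp\min\{m\theta,(m\theta)^{-1}\}^2 .$$

Now $\sum_sq_s\lesssim1$, so Lemma 2.2 gives $\sum_s(\ell_{k(s)}/E_{k(s)})^2\lesssim D^2$ for every pair. ■

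We shall use the Fejér kernel

$$F_n(\theta)=\sum_{|l|<n}\Big(1-\frac{|l|}n\Big)z^l=\frac{\sin^2(n\theta/2)}{n\sin^2(\theta/2)}.$$

On $[0,\pi]$ it is at most $P_n(\theta)=\min\{n,\pi^2/(n\theta^2)\}$. We also need

$$W_{k,n}=2F_n(\theta)\cos(k+n-1)\theta=2\sum_{l=k}^{k+2n-2}t_l\cos l\theta,\qquad t_l=1-\frac{|l-k-n+1|}n.\tag{2.2}$$

Here $\sum t_l=n$ and $\|W_{k,n}\|_1\le2$, and convolution with $W_{k,n}$ annihilates $\Pi_k$.

## 3 Sharpness for continuous functions

Averaging $\nu_1,\dots,\nu_N$ gives $S_N\le\sqrt N$. To do better, we keep only every $m$th of these measures and cover the intermediate steps with $\sigma$. The tool is a kernel of de la Vallée Poussin type.

**Lemma 3.1** *For all $k,m\ge1$,*

$$E_k\le(1+2\sqrt2)E_{k+m}+\sqrt{8m/3}\;\varepsilon_k(\sigma).$$

*Proof:* For a set $I$ of $r$ consecutive integers let

$$U(\theta)=\sum_l\max\{0,\,1-\operatorname{dist}(l,I)/m\}\,z^l.$$

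Then $mU$ is a product of two geometric sums, of lengths $r+m-1$ and $m$. The Cauchy–Schwarz inequality gives $\|U\|_1^2\le(r+m-1)/m$.

If $k\ge m$, take $I=\{k,\dots,k+m-1\}$ and $W(\theta)=U(\theta)+U(-\theta)$. If $k<m$, take $I=\{l:|l|<k+m\}$ and $W=U$. In both cases $W$ is even and $\|W\|_1\le2\sqrt2$. Its Fourier coefficients satisfy $w_l=1$ for $k\le l<k+m$, and $\sum_{l\ge k}w_l^2\le4m/3$.

Let $q\in\Pi_{k+m}$ be the best uniform approximation to $f$, and write

$$f=[(f-q)-W*(f-q)]+[q-W*q]+W*f.$$

The first bracket is at most $(1+2\sqrt2)E_{k+m}$ in modulus, and the second lies in $\Pi_k$. The last term equals $\sum_{l\ge k}w_la_l\cos l\theta$ modulo $\Pi_k$. Since $\sum_{l\ge k}a_l^2=2\varepsilon_k(\sigma)^2$, the Cauchy–Schwarz inequality finishes the proof. ■

**Theorem 3.1** *For every real continuous nonpolynomial $f$ and every $N$, there is a pair $(A,b)$ of order at most $3N$ with $\varepsilon_k\ge E_k/(7N^{1/4})$ for all $1\le k\le N$.*

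*Proof:* Let $m=\lceil2\sqrt N\rceil\le3\sqrt N$ and $J=\lceil N/m\rceil\le\sqrt N$, and put

$$\mu=\frac\sigma2+\frac1{2J}\sum_{j=1}^J\nu_{jm}.$$

Given $k\le N$, take $j=\lceil k/m\rceil$. Then $E_{k+m}\le E_{jm}\le\varepsilon_k(\nu_{jm})$. Lemma 3.1, the Cauchy–Schwarz inequality, and (2.1) give

$$E_k^2\le\big[2J(1+2\sqrt2)^2+16m/3\big]\,\varepsilon_k(\mu)^2\le49\sqrt N\,\varepsilon_k(\mu)^2.$$

Apply Lemma 2.1(b). ■

**Theorem 3.2** *There is an entire function $f$, real on the real axis, with $L_N(f)\ge N^{1/4}/35$ for every $N\ge1$.*

*Proof:* For $m=2,4,8,\dots$ and $0\le r<m$, put $k=m^2+rm$, $\psi=2\pi r/m$, and

$$h_k(\theta)=\frac2m\sum_{l=k}^{k+m-1}\cos l\psi\,\cos l\theta .$$

The frequency ranges of these blocks are disjoint. Let $f=\sum e^{-k^2}h_k$, summed over all such $k$. Since $|a_l|\le e^{-l^2/4}$, this is an entire function of $x$. For each such $k$,

$$e^{k^2}f=p+h_k+g,\qquad p\in\Pi_k,\qquad \|g\|_\infty\le2\sum_{i\ge2}e^{-2ki}\le\frac1{20\sqrt m}.\tag{3.1}$$

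We first bound $E_k$ from below. With $n=m/2$ in (2.2),

$$(W_{k,n}*h_k)(\psi)=\frac2m\sum_lt_l\cos^2l\psi=\frac12+\frac1m\sum_lt_l\cos2l\psi\ge\frac12 .$$

Indeed, if $n$ divides $r$ then every $\cos2l\psi$ is $1$, and otherwise the last sum vanishes because $F_n(2\psi)=0$. So $h_k$ has uniform distance at least $1/4$ from $\Pi_k$, and (3.1) yields $e^{k^2}E_k\ge1/5$.

Next, $2\cos l\psi\cos l\theta=\cos l(\theta-\psi)+\cos l(\theta+\psi)$ gives

$$h_k^2\le q_k\stackrel{\rm def}{=}\frac2m\big[F_m(\theta-\psi)+F_m(\theta+\psi)\big]\in\Pi_m .$$

For fixed $m$, the sum of the $q_k$ over $r$ is identically $4$. Hence any spectral measure satisfies $\int q_k\,d\mu\le4/m$ for some $r$. For that step, Lemma 2.2 gives $e^{k^2}\ell_k\le4.1/\sqrt m$, so $E_k/\ell_k\ge\sqrt m/20.5$.

If $N\ge8$, take the largest $m$ with $2m^2\le N$. Then $k\le N$ and $m^2>N/8$, which proves the claim. If $N<8$, it follows from $L_N\ge1/2$. ■

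## 4 Sharpness for monotone Chebyshev coefficients

Let $\mathcal M$ be the class of continuous $f$ with

$$a_1\ge a_2\ge\cdots>0,\qquad\sum a_l<\infty.$$

It contains $e^{-tx}$ for $t>0$, by (6.1) below, and positive mixtures of these functions. By Bernstein's theorem it therefore contains every nonconstant completely monotone function on $(0,\infty)$ when $\alpha>0$. For $f\in\mathcal M$ define

$$R_k=\sum_{l\ge k}a_l,\qquad M_k=\max_{n\ge1}\,n\,a_{k+n-1},\qquad B_k=\max\{M_k,R_{2k}\}.$$

Both $R_{2k}$ and $M_k=\max_l(l-k+1)_+a_l$ are convex in $k$ and decrease strictly to zero. The same is then true of $B_k$. Also $B_k\le R_k$ and $B_k-B_{k+1}\le2a_k$. Put

$$k_0=1,\qquad k_{j+1}=\min\{k:B_k\le B_{k_j}/2\},\qquad m_j=k_{j+1}-k_j,\qquad s_j=\lfloor\log_2m_j\rfloor,$$

and count the different scales:

$$H_N(f)\stackrel{\rm def}{=}\#\{s_j:k_j\le N\}.$$

The bound on $B_k-B_{k+1}$ gives

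$$m_j\ge B_{k_j}/(4a_{k_j}).\tag{4.1}$$

**Theorem 4.1** *For all $f\in\mathcal M$ and $N\ge1$, with absolute constants,*

$$S_N(f)\asymp\sqrt{H_N(f)}.$$

### 4.1 Estimates at a single step

Let $\omega_s=\delta_0+P_{2^s}\sigma$, where $\delta_0$ is the unit mass at $\theta=0$. Its total mass is at most $3$.

**Lemma 4.1** *If $2^s\le n<2^{s+1}$, then $\varepsilon_k(\omega_s)\gtrsim n\,a_{k+n-1}$ for every $k$, and $\varepsilon_n(\omega_s)\gtrsim R_{2n}$.*

*Proof:* Let $r=\lceil n/2\rceil$. For $p\in\Pi_k$, (2.2) gives

$$\int(f-p)W_{k,r}\,d\sigma=\sum t_la_l\ge r\,a_{k+n-1}.$$

The kernel $V=2F_{2n}-F_n$ has Fourier coefficients in $[0,1]$, equal to $1$ for $|l|\le n$ and to $0$ for $|l|\ge2n$. So for $p\in\Pi_n$,

$$(f-p)(0)-\int(f-p)V\,d\sigma\ge R_{2n}.$$

Both $|W_{k,r}|$ and $|V|$ are $\lesssim P_{2^s}$. Thus both left-hand sides are $\lesssim\int|f-p|\,d\omega_s\lesssim\|f-p\|_{\omega_s}$. ■

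For the opposite direction, let $C_k=k^{-1}\sum_{l=0}^{k-1}\cos l\theta$ and

$$X=\sum_{i=1}^ka_{k-1+i}\sin(i-\tfrac12)\theta,\qquad Y=\sum_{l\ge2k}a_l(\cos l\theta-C_k).$$

Since $-2\sin(k-\frac12)\theta\,\sin(i-\frac12)\theta=\cos(k-1+i)\theta-\cos(k-i)\theta$, the equation

$$f-p_k=-2X\sin(k-\tfrac12)\theta+Y\tag{4.2}$$

defines a polynomial $p_k\in\Pi_k$. Its error vanishes at $\theta=0$.

**Lemma 4.2** *For $0<\theta\le\pi$ and $u=\lceil1/\theta\rceil$,*

$$|f-p_k|\lesssim\frac{a_k+R_{2k}/k}\theta,\tag{4.3}$$

$$|f-p_k|\lesssim\bar B\stackrel{\rm def}{=}\frac1u\sum_{l=k}^{k+u-1}B_l.\tag{4.4}$$

*Proof:* Summation by parts gives $|\sum_{l=v}^wa_lz^l|\le\pi a_v/\theta$. Also $|C_k|\le\pi/(k\theta)$. These two estimates prove (4.3).

For (4.4), note that $\theta\asymp1/u$. Splitting $X$ at $i=u$ gives

$$|X|\le\theta\sum_{i=1}^ui\,a_{k-1+i}+\frac{\pi a_{k+u}}\theta\lesssim\frac1u\sum_{i=1}^ui\,a_{k-1+i}\lesssim\bar B,$$

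because $i\,a_{k-1+i}\le2M_{k+\lfloor i/2\rfloor}$. Comparing both $\cos l\theta$ and $C_k$ with $1$ gives

$$|Y|\lesssim\sum_{l\ge2k}a_l\min\{1,l/u\}\le R_{2k}\min\{1,2k/u\}+\frac1u\sum_{i=1}^uR_{2k+i}.$$

The second term is $\lesssim\bar B$, because $R_{2k+i}\le B_{k+\lfloor i/2\rfloor}$. For $k\le l\le3k/2$,

$$R_{2k}\le k\,a_{2k}+R_{3k}\le2M_l+R_{2l}\le3B_l.$$

At least $\min\{u,k/2\}$ of the indices in $\bar B$ are of this kind, so the first term is $\lesssim\bar B$ too. ■

Lemma 4.1 and (4.4) imply

$$E_k\asymp B_k.\tag{4.5}$$

Estimates of the type (4.5) for monotone coefficients are known; see [14] and its references. What we need beyond (4.5) is the information on where the measures and the errors are concentrated.

### 4.2 The sequence of scales

**Lemma 4.3** *Always $s_{j+1}\ge s_j-1$. If $m_j\ge3$, then $B_{k_{j+1}}\ge B_{k_j}/4$.*

*Proof:* The first claim is trivial for $m_j<3$, so let $m_j\ge3$. Put $k=k_{j+1}$ and $d=B_{k-1}-B_k$. By convexity,

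$$(m_j-1)d\le B_{k_j}-B_{k-1}<B_{k_j}/2<B_{k-1}.$$

Hence $d<B_{k_j}/4$, which gives the second claim. Also $B_k>(m_j-2)d$. By convexity again, $m_{j+1}d\ge B_k-B_{k_{j+2}}\ge B_k/2$. So $m_{j+1}>m_j/2-1$, and therefore $m_{j+1}\ge2^{s_j-1}$. ■

The scales may jump upward, but they descend only one at a time. This lets us select an occurrence of each scale so that few selected indices are closely followed by larger scales.

**Lemma 4.4** *Let $J\ge1$ and $\mathcal S=\{s_0,\dots,s_{J-1}\}$. There are indices $j(s)<J$ with $s_{j(s)}=s$, for $s\in\mathcal S$, such that for every integer $h$*

$$\sum_{s\in\mathcal S,\ s<h}\ \ \sum_{i>j(s),\ s_i\ge h}2^{j(s)-i}\le4.$$

*Proof:* Let $u(h)$ be the first $i<J$ with $s_i\ge h$, or $J$ if there is none. If $u(h)<J$, let $v(h)$ be the last index at which $s_i$ attains its minimum over $u(h)\le i<J$.

For $s\in\mathcal S$ we have $s_{u(s)}\ge s\ge s_{v(s)}$. Let $j(s)$ be the last index in $[u(s),v(s)]$ with $s_i\ge s$. Then $s_i<s$ for $j(s)<i\le v(s)$, and Lemma 4.3 forces $s_{j(s)}=s$. In particular the $j(s)$ are distinct.

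Fix $h$, and let $s<h$. If $j(s)<u(h)$, the inner sum involves only $i\ge u(h)$ and is at most $2^{j(s)+1-u(h)}$. These values of $s$ contribute at most $2$ in total.

Otherwise $u(s)\le u(h)\le j(s)\le v(s)$, so $v(s)=v(h)$. The inner sum then involves only $i>v(h)$ and is at most $2^{j(s)-v(h)}$. These values also contribute at most $2$. ■

### 4.3 Proof of Theorem 4.1

Write $H=H_N(f)$, and define $J$ by $k_J\le N<k_{J+1}$.

*The example.* For $j\le J$ let $k'=k_{j+1}-1$, so that $B_{k_j}<2B_{k'}$ and $B_{k_{j+2}}\le B_{k'}/2$. If $B_{k'}=M_{k'}$, let $n_j$ attain the maximum defining $M_{k'}$. Otherwise let $n_j=k'$. Put $y_j=\lfloor\log_2n_j\rfloor$. By Lemma 4.1 and (4.5),

$$\varepsilon_k(\omega_{y_j})\ge\varepsilon_{k'}(\omega_{y_j})\gtrsim B_{k'}\gtrsim E_k\qquad\text{for }k_j\le k<k_{j+1}.\tag{4.6}$$

We claim that $m_j\le n_j\le8m_{j+1}$. In the first case, write $B_{k'}=n_ja$ with $a=a_{k'+n_j-1}$. The claim follows from

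$$(n_j+m_j-1)a\le B_{k_j}<2n_ja,\qquad(n_j-1-m_{j+1})a\le B_{k_{j+2}}\le n_ja/2 .$$

In the second case $n_j=k'\ge m_j$, and

$$R_{2k'}-2(m_{j+1}+1)a_{2k'}\le B_{k_{j+2}}\le R_{2k'}/2 .$$

Since $R_{2k'}\ge M_{k'}\ge k'a_{2k'}$, this gives $k'\le4(m_{j+1}+1)\le8m_{j+1}$.

Thus $s_j\le y_j\le s_{j+1}+3$. At most $4H$ values of $y_j$ lie in $\{s_0,\dots,s_J\}+\{0,1,2,3\}$. If $j<J$ and $y_j$ lies outside this set, then $s_j<y_j<s_{j+1}$. By Lemma 4.3, the sequence then stays above $y_j$ up to index $J$, so $j$ is the last index up to $J$ with scale $s_j$. There are at most $H$ such $j$.

Including $y_J$, the $y_j$ take at most $6H$ different values. Normalize the sum of the corresponding measures $\omega_y$. By (2.1) and (4.6), $S_N\lesssim\sqrt H$.

*The lower bound.* Since $S_N\ge1$, we may assume $H\ge4$. Use Lemma 4.4 and retain only the scales $s\ge2$ in $\mathcal S$. There are at least $H-3$ of them. For each, put

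$$j=j(s),\qquad k=k(s)=k_{j+1}\le N,\qquad e_s=|f-p_k|/B_k.$$

By Lemma 4.3, $m_ja_k\le M_{k_j}\le4B_k$. Also $m_j<k$. Thus (4.3) gives the first of the following estimates. The second comes from (4.4), on grouping the indices $l$ into the intervals $[k_i,k_{i+1})$:

$$e_s\lesssim\frac1{2^s\theta},\qquad e_s\lesssim\sum_{i>j(s)}2^{j(s)-i}\min\{1,m_i\theta\}.\tag{4.7}$$

Fix $\theta>0$ and let $h_0=\lfloor\log_2(1/\theta)\rfloor$. The first estimate gives $\sum_{s\ge h_0}e_s\lesssim1$. In the second, insert

$$\min\{1,m_i\theta\}\le\sum_{h\le\min\{s_i,h_0\}}2^{h-h_0}.$$

For each $h$, apply Lemma 4.4 to the scales $s<h$, and bound the sum over $i$ by $1$ for each $h\le s<h_0$. We obtain

$$\sum_{s<h_0}e_s\lesssim\sum_{h\le h_0}2^{h-h_0}(4+h_0-h)=10 .$$

Hence $\sum_se_s^2\lesssim1$ on all of $[0,\pi]$. Integrating against any probability measure $\mu$ and using (4.5) gives

$$\sum_s\varepsilon_{k(s)}(\mu)^2/E_{k(s)}^2\lesssim1.$$

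One of the terms is $\lesssim1/H$, and so $S_N\gtrsim\sqrt H$. ■

**Corollary 4.1** *Let $\mu$ be the normalized sum of the $\omega_s$ with $1\le2^s\le2N$. Then $\varepsilon_k(\mu)\gtrsim E_k/\sqrt{\log2N}$ for all $k\le N$ and all $f\in\mathcal M$.*

*Proof:* Let $M_k=n\,a_{k+n-1}$. If $n\ge2k$, then $R_{2k}\ge(n-k)a_{k+n-1}\ge M_k/2$. So in every case Lemma 4.1 gives $\varepsilon_k(\omega_s)\gtrsim B_k$ for some $2^s\le2k$. Use (2.1) and (4.5). ■

REMARK 4.1 For $f=1/x$ and $\alpha>0$, the $a_l$ and the $B_k$ are geometric sequences. All $m_j$ are equal, and $H_N=1$ for every $N$ and every condition number. This is the Euclidean norm counterpart of Li's result for CG. Theorem 4.1 shows that in $\mathcal M$ a bounded number of scales is also necessary for such a result.

## 5 Sharpness for powers and the logarithm

In this section the constants may depend on $\gamma$.

**Theorem 5.1** *Let $[\alpha,\beta]=[1,\kappa]$, $\kappa\ge16$, and $N\ge\sqrt\kappa$. Then*

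$$S_N(x^\gamma)\asymp\begin{cases}1,&-1<\gamma<0,\\ \sqrt{\log\kappa},&0<\gamma<1,\end{cases}\qquad S_N(\log x)\asymp\sqrt{\log\log\kappa}.$$

*Moreover, $L_N(x^{1/2})\asymp\sqrt{\log\kappa}$.*

*Proof:* Let $\gamma=0$ stand for the logarithm. Put

$$\eta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}<1,\qquad K=\lceil1/\eta\rceil.$$

Then $K\asymp\sqrt\kappa$ and $K\le N$. The variable $x$ is a constant multiple of $y=\cosh\eta-\cos\theta$. Adding a constant to $f$, or multiplying it by a nonzero constant, changes neither $S_N$ nor $L_N$. We may therefore take

$$f=\frac12\int_0^\infty\xi^\gamma\Big(\frac1{y+\xi}-\frac1{1+\xi}\Big)d\xi .$$

Substitute $\xi(u)=\cosh(\eta+u)-\cosh\eta$, and use $\sinh v/(\cosh v-\cos\theta)=1+2\sum_{l\ge1}e^{-lv}\cos l\theta$. This gives

$$a_l=e^{-\eta l}\int_0^\infty e^{-lu}\xi(u)^\gamma\,du,$$

so $f\in\mathcal M$. We have $\xi(u)\asymp u(\eta+u)$ for $u\le1$ and $\xi(u)\asymp e^u$ for $u\ge1$. Rescaling $u$ by $l$ yields

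$$a_l\asymp e^{-\eta l}\,l^{-1-2\gamma}(1+\eta l)^\gamma\qquad\text{if }\gamma\ge0\text{ or }l\ge K.\tag{5.1}$$

For $k\ge K$ it follows that $B_k\asymp a_k/\eta$ and $B_{k+i}\lesssim e^{-\eta i}B_k$. Together with (4.1), this gives $m_j\asymp1/\eta$ whenever $k_j\ge K$. Those indices contribute $O(1)$ scales. It remains to consider the indices with $k_j<K$; let $J'$ be their number.

If $\gamma<0$, then $\xi(u)\ge u(\eta+u)/2$ gives

$$B_1\le R_1=\int_0^\infty\frac{\xi(u)^\gamma\,du}{e^{\eta+u}-1}\lesssim\int_0^\infty u^\gamma(\eta+u)^{\gamma-1}du\asymp\eta^{2\gamma}\asymp B_K .$$

So $J'\lesssim1$ and $H_N\asymp1$.

If $\gamma\ge0$, then (5.1) gives, for $k\le K$,

$$B_k\asymp k^{-2\gamma}\quad(\gamma>0),\qquad B_k\asymp\log(2K/k)\quad(\gamma=0).$$

In particular $B_{k+1}\asymp B_k$ for all $k$, so $2\le B_{k_j}/B_{k_{j+1}}\lesssim1$. Hence $1+J'\asymp1+\log(B_1/B_K)$, which has order $\log\kappa$ for $\gamma>0$ and $\log\log\kappa$ for $\gamma=0$.

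By (4.1), $m_j\gtrsim k_j$ for $j<J'$. If $r$ of these indices have the same scale $s$, the last of them satisfies $(r-1)2^s\le k_j\lesssim m_j<2^{s+1}$. So $r\lesssim1$, and $H_N\asymp1+J'$. Theorem 4.1 now gives all the claims on $S_N$.

Finally, let $\gamma=1/2$ and $k=2^s\le K$. Then $E_k\asymp1/k$, and $a_l\lesssim l^{-2}$ for all $l$. By (4.3), $|f-p_k|\lesssim E_k/(k\theta)$. In (4.2),

$$|X|\le\theta k^2a_k\lesssim\theta,\qquad|Y|\lesssim\sum_ll^{-2}\min\{1,l^2\theta^2\}\lesssim\theta,$$

so also $|f-p_k|\lesssim E_kk\theta$. Lemma 2.3 gives $L_N\gtrsim\sqrt{\log\kappa}$, and $L_N\le S_N$ gives the reverse. ■

Taking $\kappa=N^2$ shows that the factor in Corollary 4.1 has the best possible order.

## 6 Sharpness for the exponential

For the exponential we can find the leading constant.

**Theorem 6.1** *Let $f=e^{-tx}$ on $[0,1]$. As $t\to\infty$, uniformly in $N\ge t$,*

$$S_N(f)^2=(1+o(1))\frac{\log t}{2\pi},\qquad L_N(f)\asymp\sqrt{\log t}.$$

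Put $\tau=t/2$ and $\Lambda=\frac12\log\tau$. Throughout, $\tau$ is large. We have $a_l=2e^{-\tau}I_l(\tau)$, where $I_l$ is the modified Bessel function. The ratio bounds of Amos [1], valid for all $\tau>0$, state that

$$\operatorname{arsinh}\frac l\tau\le\lambda_l\stackrel{\rm def}{=}\log\frac{a_l}{a_{l+1}}\le\operatorname{arsinh}\frac{l+1}\tau.\tag{6.1}$$

Let $n=n(k)=\max\{1,\lfloor\tau/\max\{k,\sqrt\tau\}\rfloor\}$. By (6.1), $\lambda_k+\dots+\lambda_{k+n-2}\le2$, and $\lambda_l\gtrsim1/n$ for $l\ge k+n$. Hence, with an absolute $c>0$,

$$a_{k+n-1}\asymp a_k,\qquad a_{k+i}\lesssim e^{-ci/n}a_k,\qquad E_k\asymp R_k\asymp n\,a_k.\tag{6.2}$$

At most scales, $f$ can be replaced by a function with a single pole, whose best approximation is classical. Let $\mathcal I=[\Lambda^2/\sqrt\tau,\ \Lambda^{-2}]$, and let $\equiv$ denote equality modulo $\Pi_k$.

**Lemma 6.1** *Let $\eta\in\mathcal I$ and $\eta\tau\le k\le\eta\tau(1+\Lambda^{-2})$. Put $\rho=e^{-\eta}$ and $\varphi(z)=(z-\rho)/(1-\rho z)$. Then, uniformly in $\theta$,*

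$$f/E_k\equiv\operatorname{Re}\big(z^{k-1}\varphi(z)\big)+O(\Lambda^{-2}).$$

*Proof:* By (6.1), $\lambda_{k+i}\ge\eta/2$ and $|\lambda_{k+i}-\eta|\le\eta\Lambda^{-2}+(i+1)/\tau$. Since $\tau\eta^2\ge\Lambda^4$,

$$\sum_{i\ge0}\Big|\frac{a_{k+i}}{a_k}-\rho^i\Big|\le\sum_{i\ge0}e^{-\eta i/2}\Big(\frac{i\eta}{\Lambda^2}+\frac{i^2}\tau\Big)\lesssim\frac1{\eta\Lambda^2}.$$

Now $\varphi=-\rho+(1-\rho^2)z/(1-\rho z)$, so

$$(1-\rho^2)f/a_k\equiv\operatorname{Re}(z^{k-1}\varphi)+O(\Lambda^{-2}).$$

The function $z^{k-1}\varphi$ has modulus $1$, and its argument increases from $0$ to $k\pi$ on $[0,\pi]$. Its real part therefore equioscillates at $k+1$ points and has uniform distance $1$ from $\Pi_k$. So $(1-\rho^2)E_k/a_k=1+O(\Lambda^{-2})$. ■

*Proof of Theorem 6.1:* Put $r=e^{-1/\sqrt\tau}$. For the steps in Lemma 6.1,

$$r^k\le e^{-\Lambda^2},\qquad1-r\rho=(1+o(1))\eta,\qquad1-\rho^2=(2+o(1))\eta .$$

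Note that $e^{-\Lambda^2}$ decays faster than every power of $\tau$. The functions $h$ and $g$ below are modeled on the extremal functions of Szegő's theory [13].

*The example.* Let $w=1/|1-rz|$. Since $|1-rz|^2=(1-r)^2+4r\sin^2(\theta/2)$, the measure $w\sigma$ has mass $\Lambda/\pi+O(1)$. Suppose $\eta=k/\tau\in\mathcal I$, and put

$$h(z)=(1-rz)^{-1/2}(1-\rho z)^{-1},\qquad\psi=\operatorname{Re}(z^kh).$$

Then $\psi$ is orthogonal to $\Pi_k$ in $L^2(\sigma)$, and

$$\int\operatorname{Re}(z^{k-1}\varphi)\,\psi\,d\sigma=\tfrac12(1-\rho^2)h(\rho)=\tfrac12(1-r\rho)^{-1/2}.$$

Also

$$\int\frac{\psi^2}w\,d\sigma=\frac1{2(1-\rho^2)}+\frac12\operatorname{Re}\int\frac{z^{2k}(1-r/z)^{1/2}}{(1-rz)^{1/2}(1-\rho z)^2}\,d\sigma .$$

The last term is half of a mean over the unit circle. Moving the contour to $|z|=r$ shows that it is $O(r^{2k}\tau^{5/4})=o(1)$. By the Cauchy–Schwarz inequality, the squared distance in $L^2(w\sigma)$ from $\operatorname{Re}(z^{k-1}\varphi)$ to $\Pi_k$ is at least

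$$(1-o(1))\frac{1-\rho^2}{2(1-r\rho)}=1-o(1).$$

The remainder in Lemma 6.1 has norm $O(\Lambda^{-3/2})$ in this space. Hence $\varepsilon_k(w\sigma)\ge(1-o(1))E_k$.

If $k/\tau\notin\mathcal I$, then $n(k)\le\Lambda^2$ or $\lfloor\sqrt\tau/\Lambda^2\rfloor\le n(k)\le\sqrt\tau$. So $s=\lfloor\log_2n(k)\rfloor$ takes only $O(\log\Lambda)$ values. By Lemma 4.1 and (6.2), $\varepsilon_k(C\omega_s)\ge E_k$ for an absolute $C$.

Add these measures $C\omega_s$ to $w\sigma$. The sum $\mu$ has mass $\Lambda/\pi+O(\log\Lambda)$, and $\varepsilon_k(\mu)\ge(1-o(1))E_k$ uniformly for all $k\ge1$. Normalizing gives $S_N^2\le(1+o(1))\Lambda/\pi$.

*The lower bound.* For $\eta$ and $k$ as in Lemma 6.1, let

$$g(z)=\frac{1-\rho^2}{(1-r\rho)^{1/2}}\,\frac{(1-rz)^{1/2}}{1-\rho z},\qquad\text{so that }g(\rho)=1 .$$

On the disc of radius $1/r$ we have $|g|\lesssim\eta^{-1/2}\le\tau^{1/4}$. By Cauchy's estimates, the Taylor polynomial $\tilde g$ of degree $k-1$ differs from $g$ by $O(\tau^{3/4}r^k)=O(\Lambda^{-2})$ on the closed unit disc.

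The function $z^{k-1}\varphi(z)[\tilde g(1/z)-\tilde g(\rho)]$ is a real polynomial in $z$ of degree less than $k$, because the bracket is divisible by $1/z-\rho$. So Lemma 6.1 gives

$$f/E_k\equiv\operatorname{Re}\big(z^{k-1}\varphi\,\bar g\big)+O(\Lambda^{-2}).\tag{6.3}$$

Let $v=|1-z|$. From $|1-rz|\le v+\tau^{-1/2}$ and $|1-\rho z|^2=(1-\rho)^2+\rho v^2$ we get

$$|g|^2\le(1+o(1))\frac{4\eta v}{\eta^2+v^2}+O(\Lambda^{-2}).\tag{6.4}$$

Keep $\eta$ fixed. Lemma 6.1 allows $d$ consecutive values of $k$, all at most $N$, where $d\eta\gtrsim\eta^2\tau/\Lambda^2\ge\Lambda^2$. The average of $[\operatorname{Re}(z^{k-1}\varphi\bar g)]^2$ over these values is at most

$$\tfrac12|g|^2+\tfrac12|g|^2\min\{1,\,1/(d\sin\theta)\}.$$

By (6.4), the second term is $O(\Lambda^{-2})$. For $\theta\le\pi/2$ this follows from $\sin\theta\gtrsim v$ and $d\eta\gtrsim\Lambda^2$. For $\theta\ge\pi/2$ it follows from $\eta\le\Lambda^{-2}$. Thus (6.3) shows that every probability measure $\mu$ satisfies

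$$\min_{k\le N}\frac{\varepsilon_k(\mu)^2}{E_k^2}\le(1+o(1))\int\frac{2\eta v}{\eta^2+v^2}\,d\mu+O(\Lambda^{-2}).$$

Average over $\eta\in\mathcal I$ with respect to $d\eta/\eta$, whose mass on $\mathcal I$ is $\Lambda-4\log\Lambda$. Since $\int_0^\infty2v(\eta^2+v^2)^{-1}d\eta\le\pi$ for every $v\ge0$, the left-hand side is at most $(1+o(1))\pi/\Lambda$. As $\Lambda\sim\frac12\log t$, this proves the formula for $S_N$.

*The Lanczos method.* For $1\le2^s\le\sqrt\tau$ take $k=\lfloor\tau/2^s\rfloor$. Then $2^s\le k\le N$ and $n=n(k)\asymp2^s$. By (4.3), (4.4), and (6.2),

$$|f-p_k|\lesssim\min\Big\{\frac{a_k}\theta,\ \theta\sum_{l\ge k}R_l\Big\}\lesssim E_k\min\Big\{\frac1{n\theta},\ n\theta\Big\}.$$

Lemma 2.3 gives $L_N\gtrsim\sqrt{\log t}$, and $L_N\le S_N$ gives the reverse. ■

## 7 Conclusions

Li's examples follow the classical bounds within a fixed factor for a whole run. We have determined how far this extends to the approximation of $f(A)b$. Over all continuous functions, the optimal factor for $N$ steps has order $N^{1/4}$. For positive decreasing Chebyshev coefficients it has order $\sqrt{H_N(f)}$. It is unbounded for the logarithm, the square root, and the exponential as their parameters grow, although the growth is slow.

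Two questions remain open. We have not found the best constant in the $N^{1/4}$ law. Also, Theorem 4.1 concerns the best Krylov approximation. Its examples are slow for the Lanczos method too, but among the functions of Sections 5 and 6 with unbounded $S_N$, we have proved matching lower bounds on $L_N$ only for the square root and the exponential.
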